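# The Computational Price of a Fairness Budget in Batched LLM Serving

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource-fair serving model of Yao and Zhou (2026), requests that share a batch may differ in decode progress by at most a budget $\alpha$. Throughput can be maximized exactly when $\alpha=0$. It can be approximated arbitrarily well when $\alpha$ is at least the longest request length $o_1$. We ask how much throughput an efficient scheduler must lose in between. We study the offline, nonpreemptive problem with known lengths and with the batch size as part of the input, and we assume $\mathrm P\ne\mathrm{NP}$. For every fixed rational $\gamma=\alpha/o_1\in(0,1)$, the best ratio attainable in polynomial time is $1-\Theta(\min\{\gamma,1-\gamma\})$, with absolute constants. In particular, no such $\gamma$ admits an approximation scheme. For $\gamma\le7/22$ we determine the loss within a factor of seven, and at $\gamma=7/22$ no ratio above $29/30$ is possible. For each fixed $\gamma$, the loss becomes arbitrarily small if the scheduler may exceed the budget by an arbitrarily small fraction.

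**Keywords:** scheduling, resource fairness, LLM serving, hardness of approximation

## 1 Introduction

Large language model (LLM) servers decode many requests in one batch. Yao and Zhou (2026) model the cost of a step as driven by the most advanced request in that batch. To limit this externality, they require the progress of co-batched requests to differ by at most $\alpha$ tokens. They then maximize throughput under this constraint.

For their algorithm, Insert-Short-Jobs-with-Limit (ISJL), they state a ratio of $3/4$. They refine it to a V-shaped function of the normalized budget $\gamma=\alpha/o_1$:

$$
\frac{1+\gamma}{1+2\gamma}\quad(\gamma\le\tfrac12),\qquad\qquad \frac{2-\gamma}{3-2\gamma}\quad(\gamma\ge\tfrac12). \tag{1}
$$

This paper asks whether such a dip is intrinsic to the problem, or whether a better scheduler could remove it.

**Both extreme budgets are easy.** When $\alpha=0$, overlapping requests start together. This is the classical bounded batching machine, for which batching the longest jobs first is optimal (see Brucker et al. 1998). When $\alpha\ge o_1$, the constraint is vacuous, and the polynomial-time approximation scheme (PTAS) of Hochbaum and Shmoys (1987) applies. One might therefore expect a PTAS for every budget.

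**Intermediate budgets create exact packing constraints.** Approximation schemes for makespan absorb rounding errors by stretching the schedule slightly. A fairness budget does not stretch. Two tight fairness constraints in succession enclose a window that no idle time can widen. We construct instances in which every near-optimal schedule must pack such windows perfectly.

### 1.1 Main Contributions

Let $\mathrm{CR}^\star(\gamma)$ be the best polynomial-time ratio on offline, nonpreemptive instances with $\alpha/o_1=\gamma$. Here $\gamma\in(0,1)$ is a fixed rational, and the batch size $B$ is part of the input.

**Hardness at every intermediate budget.** Section 3 proves that, unless $\mathrm P=\mathrm{NP}$, every efficient scheduler loses an $\Omega(\min\{\gamma,1-\gamma\})$ fraction of the optimal fair throughput in the worst case. To our knowledge, the only earlier hardness result is the strong NP-hardness that Yao and Zhou obtain by making the constraint vacuous. That result does not exclude a PTAS.

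**Algorithms with losses of matching order.** Section 2.1 shows that ISJL does not satisfy (1) on all instances, near either end of the range. Section 4 therefore supplies other algorithms. They approach the left branch of (1) for $\gamma<1/2$, and they approach the ratio $\max\{\gamma,1/(1+\gamma)\}$ for every $\gamma$.

**The optimal ratio as a function of $\gamma$.** Section 5 combines these results. If $\mathrm P\neq\mathrm{NP}$, then

$$
\frac{\min\{\gamma,1-\gamma\}}{18000}\;\le\;1-\mathrm{CR}^\star(\gamma)\;\le\;\min\{\gamma,1-\gamma\}.
$$

For $\gamma\le7/22$, the loss lies between $\gamma/(7+8\gamma)$ and $\gamma/(1+2\gamma)$.

**A small tolerance removes the loss.** For fixed $\gamma$ and $\varepsilon>0$, a polynomial-time scheduler with budget $\lceil(1+\varepsilon)\alpha\rceil$ comes within a factor $1+\varepsilon$ of the optimal $\alpha$-fair makespan.

### 1.2 Other Related Works

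**LLM Inference.** Jaillet et al. (2025), Feng et al. (2026), and Wang et al. (2026) give scheduling guarantees under KV-cache memory limits. Those constraints bound a sum of footprints, whereas the constraint studied here bounds their spread.

**Scheduling Optimization.** The closest classical models have forbidden start times or operator non-availability periods (Billaut and Sourd 2009, Brauner et al. 2009). Inapproximability results are known there (Rapine et al. 2012), but the forbidden periods are part of the input. In our problem the schedule itself creates them, so a reduction must fix their positions using request lengths alone. Other timing restrictions on identical machines are studied by Letsios et al. (2019) and Jaykrishnan and Levin (2024).

Section 4.2 uses two standard devices: linear grouping (Fernandez de la Vega and Lueker 1981) and the removal of a size class of small total length (as in Sevastianov and Woeginger 1998).

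## 2 Model

We use the offline model of Yao and Zhou, with the nonpreemptive convention of their integer program. An instance consists of a batch size $B$, an integer budget $\alpha$, and positive integer lengths $o_1\ge\dots\ge o_n$. Let $O=\sum_i o_i$. We may assume $B\le n$.

A schedule runs request $i$ during $[s_i,s_i+o_i)$, where $s_i\ge0$, with at most $B$ requests active at once. Equivalently, the requests can be distributed over $B$ *lanes*, each serving one request at a time.

**Fair Serving Metric.** The progress gap between two active requests equals the difference of their start times. Define the *shadow* of request $i$ as the open interval

$$
(s_i+\alpha,\;s_i+o_i),
$$

which is empty if $o_i\le\alpha$. A schedule is $\alpha$-fair exactly when no request starts in a shadow. Fairness is preserved by deleting requests, shortening requests, and concatenating schedules.

Fractional start times are harmless. Rounding all starts down preserves every relation $s_j\ge s_i+o_i$ and $|s_i-s_j|\le\alpha$. We also describe instances by rational numbers, which can be scaled to integers.

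**Objective and Performance Metric.** Throughput is $O$ divided by the makespan. Let $T^\star$ be the least $\alpha$-fair makespan. Following Yao and Zhou, we call the worst-case value of $T^\star/T_{\mathcal A}$ the competitive ratio of an algorithm $\mathcal A$, although the problem is offline. We define $\mathrm{CR}^\star(\gamma)$ as the supremum of this ratio over deterministic, polynomial-time, $\alpha$-fair algorithms for the instances with $\alpha/o_1=\gamma$.

Longest-Job-First (LJF) runs consecutive groups of $B$ requests as separate batches. Each batch after the first lasts at most the average length in the preceding batch. Hence

$$
T_{\mathrm{LJF}}\le O/B+o_1. \tag{2}
$$

**Lemma 1 (Last start).** *Suppose $o_1>2\alpha$. Any fair schedule can be rearranged into a fair schedule, of no larger makespan, in which every request starts by time $s_1+\alpha$.*

*Proof of Lemma 1.* Each request starts either by $s_1+\alpha$ or at or after $s_1+o_1$. A request of the second kind starts more than $\alpha$ after every request of the first kind. By fairness, it starts only once all of them have finished. The two parts are therefore disjoint in time, and we exchange their order. ∎

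### 2.1 Examples of ISJL at Extreme Budgets

We run Algorithm 2 of Yao and Zhou with $B=2$ and its parameter $\beta$ equal to $\alpha$, the setting in which they derive (1).

**Example 1 (Small $\gamma$).** Let $\alpha=1$, let $\gamma<1/3$, and let $k$ be odd. Take two requests of length $1/\gamma$, $2k$ of length $3$, and $k+1$ of length $1$. ISJL pairs equal long requests and inserts one unit request before the second member of each pair. Its makespan is $1/\gamma+1+4k$. LJF needs only $1/\gamma+3k+(k+1)/2$. Letting $k\to\infty$ shows that the ratio of ISJL is at most $7/8$, which is below (1) for $\gamma<1/6$.

**Example 2 (Large $\gamma$).** Let $\alpha=3$ and $\gamma>3/5$. Take the lengths $3/\gamma,3,2,2,2$, a perturbation of an instance of Graham (1969). ISJL admits them longest first and finishes at time $7$. The lanes $(3,3/\gamma)$ and $(2,2,2)$ form a fair schedule of makespan $3+3/\gamma$. The resulting bound on the ratio tends to $6/7$ as $\gamma\to1$, while (1) tends to $1$.

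## 3 Hardness of Fair Scheduling

We reduce from 3-Partition. Given positive integers $w_1,\dots,w_{3m}$ with mean $\bar w$, this problem asks for a partition into triples of sum $3\bar w$. It is strongly NP-complete (Garey and Johnson 1979).

For rational constants $0<\eta<q$, create $3m$ requests, called *items*, of lengths

$$
x_j=q+\eta\,\frac{w_j-\bar w}{2\sum_k w_k}.
$$

Then $\sum_j|x_j-q|\le\eta$. The answer is yes if and only if the items can be split into triples of total length at most $3q$. In that case every triple has length exactly $3q$.

For fixed $\gamma$ and $\eta$, both constructions below scale to polynomially bounded integers. The hardness therefore persists when token counts are written in unary.

### 3.1 Warm-Up Case ($\gamma\le7/22$)

**Theorem 1 (Hardness for small budgets).** *Unless $\mathrm P=\mathrm{NP}$, every rational $\gamma\in(0,7/22]$ satisfies*

$$
\mathrm{CR}^\star(\gamma)\le\frac{7+7\gamma}{7+8\gamma}.
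$$

*In particular, $\mathrm{CR}^\star(7/22)\le29/30$.*

*Proof of Theorem 1.* Set $\alpha=7$, $L=7/\gamma\ge22$, $B=m+2$, and $q=1$. Fix a small $\eta>0$. The instance consists of the requests in the following table. We call the last request of each row a *closer*.

| Lanes | Requests |
|---|---|
| lane 1 | $7,\quad L$ |
| lane 2 | $11,\quad L-4$ |
| $m$ packing lanes | $11,\quad$ three items, $\quad L-7$ |

For a yes-instance, use triples of length $3$ and run each lane as listed, without idling. The makespan is $L+7$. All shadows lie in $(7,11)\cup(14,L+7)$, where nothing starts, so the schedule is fair.

Conversely, suppose a fair schedule has makespan less than $L+8-\eta$. Two closers have total length at least $2L-14\ge L+8$, so each lane holds exactly one. Name the lanes after their closers, as in the table.

Apply Lemma 1, and let $s<8$ be the start of the request $L$. Every request starts by $s+7<15\le L-7$. Hence each closer is last in its lane. The work before the closer is less than $8-\eta$ in lane 1, less than $12-\eta$ in lane 2, and less than $15-\eta$ in a packing lane.

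The $m+1$ requests of length $11$ must therefore go one each to lane 2 and the packing lanes. The request of length $7$ must go to lane 1. No item then fits in lane 1 or lane 2, and at most three fit in a packing lane. So each packing lane has exactly three items. Moreover, $s\ge7$, and the closer of lane 2 starts at some $u\in[11,12-\eta)$.

Consider a packing lane whose request of length $11$ starts at $v$. Since $v<4$, we have $u>v+7$, and fairness forces $u\ge v+11$. Thus $v<1-\eta$, so all three items follow this request. Next, $s<v+11$, so fairness forces $s\le v+7$. The closer of the packing lane therefore starts by

$$
s+7\le v+14.
$$

Its three items run inside $[v+11,v+14]$ and have total length at most $3$. Hence we have a yes-instance.

A ratio above $(L+7)/(L+8-\eta)$ would therefore decide 3-Partition. Since $\eta$ is arbitrarily small, the theorem follows. ∎

### 3.2 Generalization ($0<\gamma<1$)

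When $\gamma$ is close to $1$, shadows are short and Lemma 1 is unavailable. We must then force both the contents of the lanes and the order within them.

**Theorem 2 (Hardness for every budget).** *Unless $\mathrm P=\mathrm{NP}$, every rational $\gamma\in(0,1)$ satisfies*

$$
\mathrm{CR}^\star(\gamma)\le1-\frac{\min\{\gamma,1-\gamma\}}{18000}.
$$

*Proof of Theorem 2.* Let $\mu=\min\{\gamma,1-\gamma\}$. Choose a rational $L\in[400/\mu,1200/\mu]$ such that $\Delta=(1-2\gamma)L$ satisfies

$$
|\Delta|\le\tfrac12\qquad\text{or}\qquad\Delta\in\mathbb Z+\tfrac12. \tag{3}
$$

Such a choice exists. If $L=400/\mu$ gives $|\Delta|>1/2$, then $\Delta$ sweeps an interval of length greater than $1$ as $L$ varies.

Set

$$
\alpha=\gamma L,\qquad T=L+2\alpha-28,\qquad B=m+3,\qquad q=9,\qquad\eta=\tfrac1{20}.
$$

Then $\alpha\ge400$, $L-\alpha\ge400$, and $\Delta=L-2\alpha$. The requests are as follows.

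| Lanes | Requests |
|---|---|
| lane 1 | $\alpha,\quad\alpha+3,\quad L-31$ |
| lane 2 | $\alpha+29,\quad\alpha+29,\quad L-86$ |
| lane 3 | $\alpha,\quad\alpha-28,\quad L$ |
| $m$ packing lanes | $\alpha+29,\quad$ three items, $\quad\alpha-56,\quad L-28$ |

Again the last request of each row is a closer. The $2B$ requests that are neither items nor closers are *spacers*. The longest request is $L$, so the normalized budget is $\gamma$.

For a yes-instance, use triples of length $27$ and run the lanes as listed. All lanes end at $T$. The shadows lie in

$$
(\alpha,\alpha+29)\cup(2\alpha,2\alpha+3)\cup(2\alpha+29,2\alpha+58)\cup(3\alpha-28,T).
$$

The start times lie in

$$
\{0,\ \alpha,\ 2\alpha-28,\ 2\alpha,\ 2\alpha+3,\ 2\alpha+58\}\cup[\alpha+29,\alpha+56].
$$

These sets are disjoint, so the schedule is fair.

Conversely, fix a fair schedule of makespan at most $T+1/5$. We show that we have a yes-instance.

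The *nominal length* of an item is $9$, and that of any other request is its true length. The *excess* of a lane is its total nominal length minus $T$. Each excess is at most $1/5+\eta=1/4$, and the excesses sum to zero. The *nominal schedule* runs every lane in the same order, with nominal lengths and no idling.

**Lemma 2 (Full lanes).** *A lane with $j$ closers has $j\le2$ and exactly $4-2j$ spacers. Every excess lies in $[-1/4,1/4]$, and a lane with one closer has excess zero.*

*Proof of Lemma 2.* A closer and three spacers have total length at least $T+\alpha-226$. Two closers and a further closer or spacer have total length at least $T+L-\alpha-200$. Neither combination fits in a lane.

If some lane has no closer, then another has two. In that case $2(L-86)\le T+1/4$, which gives $T<4\alpha+117$. Five spacers have total length at least $5\alpha-280\ge4\alpha+120$, so they do not fit.

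Thus a lane with $j$ closers has at most $4-2j$ spacers. These bounds sum to $2B$, the number of spacers, so all are attained.

The excess of such a lane is $(j-1)\Delta$ plus an integer. There are equally many lanes with $j=0$ and $j=2$, so pair them up. Each pair, and each single lane with $j=1$, has an integer total excess of at most $1/2$. All these totals are nonpositive and their sum is zero, so all are zero. The claim follows. ∎

By Lemma 2, each true start minus the corresponding nominal start lies in $[-1/20,1/2]$. The lower bound comes from the work preceding the request. The upper bound, $1/5+1/4+1/20$, comes from the work that remains in its lane.

Say that a spacer or closer *blocks* a time if that time lies in its nominal shadow, at distance at least $1$ from both ends. The timing errors differ by less than $1$, so fairness implies:

$$
\text{no nominal start is blocked.} \tag{4}
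$$

**Lemma 3 (Lane contents).** *The lanes have the contents shown in the table, for some division of the items into triples.*

*Proof of Lemma 3.* Write closers as $L-28-r$, with $r\in\{58,3,0,-28\}$. Write spacers as $\alpha+y$. The offsets $y=0,29,3,-56,-28$ have residues $0,2,3,7,8$ modulo $9$, and the offsets $3$ and $-28$ occur only once.

A lane with one closer and $k$ items has excess zero, so

$$
y+y'+9k=r.
$$

For $r=58,3,-28$, the residues are $4,3,8$. The only available pairs are $\{29,29\}$, $\{0,3\}$, and $\{0,-28\}$, respectively, and each gives $k=0$. So any of these three closers that is the only closer in its lane has the companions shown in the table.

Suppose a lane has two closers, with offsets $r,r'$, and $k$ items. Its excess is $\Delta-28-r-r'+9k$, so $\Delta$ is within $1/4$ of an integer. By (3), that integer is zero, and $9k=28+r+r'$.

The possible values of $r+r'$ are $0,3,58,-28,61,30,-25$. Only $-28$ makes $28+r+r'$ divisible by $9$. The lane therefore consists of $L$ and $L-28$, and its first request has a nominal shadow containing $(\alpha,L-28)$.

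The closer $L-86$ then shares its lane with no other closer, so its companions are two spacers $\alpha+29$. The second nominal start of that lane is $\alpha+29$ or $L-86$. Both times are blocked, contrary to (4).

Hence every lane has one closer, and lanes 1–3 are as shown. The remaining offsets are $29$ and $-56$. For $r=0$, the equation forces one of each, together with $k=3$. ∎

**Lemma 4 (Lane order).** *Lane 1 runs in the order shown. Every packing lane begins with its spacer $\alpha+29$ and ends with its closer.*

*Proof of Lemma 4.* All times in this proof are nominal, and we use (4) throughout. Whatever the order of lane 2, its second and third starts satisfy

$$
p\in\{\alpha+29,\ L-86\},\qquad p'\in\{2\alpha+58,\ L+\alpha-57\}.
$$

(i) Outside lane 2, a closer cannot precede both spacers. It would start by time $27$ and have a shadow containing $(\alpha+27,L-31)$. This blocks $p$.

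(ii) Consider lane 1, lane 3, or a packing lane whose first spacer is $\alpha+29$. A closer between the spacers would start by $\alpha+56$ and end no earlier than $T-(\alpha+3)$. Its shadow would contain $(2\alpha+56,L+\alpha-31)$, which blocks $p'$. So in these lanes the closer follows both spacers. In particular, the closer $L$ starts at $2\alpha-28$.

(iii) Suppose the first spacer of a packing lane is $\alpha-56$. By (i), the next spacer or closer starts in $[\alpha-56,\alpha-29]$, and it has length at least $\alpha+29$. Its shadow contains $(2\alpha-29,2\alpha-27)$, which blocks the start of $L$. Hence (ii) applies to every packing lane.

(iv) An item after a closer would start in $[T-27,T-9]$ and be blocked by $L$. So every packing lane ends with its closer.

(v) Let $v\in\{0,9,18,27\}$ be the start of the spacer $\alpha+29$ in a packing lane. The next start in that lane is $v+\alpha+29$. If lane 2 began with its closer, the shadow $(\alpha,L-86)$ would block this start. Therefore $p=\alpha+29$. If $v>0$, the shadow $(\alpha+v,\alpha+v+29)$ blocks $p$. Hence $v=0$.

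(vi) The shadow $(\alpha,\alpha+29)$ blocks the time $\alpha+3$. So lane 1 begins with its spacer $\alpha$. ∎

Return to the true times. Let $s$ be the start of the spacer $\alpha+3$. In any packing lane, let $v$ and $f$ be the starts of the first request and the closer. Lemma 4 and the timing bounds give

$$
\alpha\le s\le\alpha+\tfrac12,\qquad f\le2\alpha+\tfrac12.
$$

Since $s<v+\alpha+29$, fairness forces $s\le v+\alpha$. Since $f<s+\alpha+3$, it also forces $f\le s+\alpha$. Thus $f-v\le2\alpha$, with no error term.

The two spacers use $2\alpha-27$ of this interval, so the three items have total length at most $27$. We have a yes-instance.

A ratio above $T/(T+1/5)=1-1/(5T+1)$ would therefore decide 3-Partition. Finally, $5T+1<15L\le18000/\mu$. ∎

## 4 Fair Scheduling Algorithms

### 4.1 Large Budgets: Synchronizing the Shadows

**Theorem 3.** *For every fixed $\varepsilon>0$, a polynomial-time algorithm finds an $\alpha$-fair schedule of makespan at most $(1+\varepsilon)T^\star/\gamma$ on every instance with $\gamma\in(0,1)$.*

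*Proof of Theorem 3.* Truncate every length to $\min\{o_i,\alpha\}$. Hochbaum and Shmoys (1987) give a PTAS for makespan on identical machines, with the number of machines in the input. It schedules the truncated requests on $B$ lanes with makespan $C\le(1+\varepsilon)T^\star$.

In each lane, run the requests of truncated length $\alpha$ first, without idling. They start at multiples of $\alpha$. Now restore the true lengths, and move each start $t$ to

$$
\varphi(t)=t+(o_1-\alpha)\lfloor t/\alpha\rfloor.
$$

We have $\varphi(t+\alpha)=\varphi(t)+o_1$, and $\varphi(t+x)\ge\varphi(t)+x$ for $x\ge0$. Hence requests in a lane remain disjoint, and the makespan is at most $\varphi(C)\le C/\gamma$.

All starts lie in intervals $[jo_1,jo_1+\alpha)$ with $j$ an integer. All shadows lie in intervals $(jo_1+\alpha,(j+1)o_1)$. So the schedule is fair. ∎

### 4.2 Small Budgets: Copying Lanes

Rounding lengths up can destroy fairness. Copying part of a lane into another lane at the same times cannot, because it creates no new start time and no new shadow. The next algorithm exploits this.

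**Theorem 4.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Each of the following can be found in polynomial time:*

1. *an $\alpha$-fair schedule of makespan at most $(1+\varepsilon)T^\star+\alpha$;*
2. *if $\gamma<1/2$, an $\alpha$-fair schedule of makespan at most $(1+\varepsilon)T^\star+(T^\star-o_1+\alpha)/2$;*
3. *a $\lceil(1+\varepsilon)\alpha\rceil$-fair schedule of makespan at most $(1+\varepsilon)T^\star$.*

*Proof of Theorem 4.* Scale so that $\alpha=1$, and take $\varepsilon\le1/2$ rational. If $O/B\ge o_1/\varepsilon$, then LJF proves all three claims by (2). Otherwise $2T^\star\le H$, where

$$
H=2(1+1/\varepsilon)/\gamma.
$$

Set $K=\lceil H/\varepsilon^2\rceil+2$.

For $\theta\ge\varepsilon$, consider a schedule in which requests longer than $\theta$ may have been lengthened to other lengths occurring in the instance. Call it *$\theta$-regular* if its lanes can be cut into time segments, without cutting a request, so that:

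- each lane has at most $H$ segments, and all segment endpoints lie in one set of at most $K$ times;
- apart from at most one *key* request per segment, the requests longer than $\theta$ have at most $K$ distinct lengths.

Keys are always chosen among the requests longer than $\theta$.

**Lemma 5 (Template search).** *For fixed $\gamma$ and $\varepsilon$, there is a polynomial-time algorithm that, given a rational $b\ge1$, returns a $b$-fair schedule. If some $b$-fair, $\theta$-regular schedule has makespan $D\le H$, the returned makespan is at most $D+\theta+8\varepsilon$.*

*Proof of Lemma 5.*

*Step 1: size classes.* For $0<\delta\le\varepsilon$, put $h=\lceil H/\delta\rceil$ and

$$
N(\delta)=hK^2(K+h+2)^h\lceil H^2/\varepsilon+1\rceil.
$$

Define a decreasing sequence by $\delta_0=\varepsilon$ and $\delta_{k+1}=\varepsilon/N(\delta_k)$. Since $O\le HB$, one of the first $\lceil H/\varepsilon\rceil$ intervals $(\delta_{k+1},\delta_k]$ contains requests of total length at most $\varepsilon B$.

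Write this interval as $(\delta',\delta]$, and let $N=N(\delta)$, so that $N\delta'=\varepsilon$. Call its requests *medium*, the longer ones *large*, and the shorter ones *tiny*. Let $W$ be the total tiny length.

*Step 2: a small template exists.* Start with the regular schedule and delete the medium requests. Sort the large requests of length at most $\theta$ in nonincreasing order. Divide them into groups of $B$, the last possibly smaller. There are at most $h$ groups. Shorten each request to the minimum length in its group, and let $R$ be the first group (empty if there is none).

The *signature* of a segment records:

- its two endpoints;
- its sequence of large lengths, with the key replaced by a marker;
- its total tiny length, rounded down to a multiple of $\varepsilon/H$.

There are at most $N/h$ signatures. For each signature, choose a segment with the longest key, or any segment if there is no key. Replace every segment of that signature by a copy of the chosen one. The result respects the batch size and is $b$-fair.

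Call its large requests *slots*. They have at most $N$ distinct pairs of start time and length. Every large request of the instance outside $R$ can be assigned its own slot. Indeed, a request longer than $\theta$ fits the slot that replaced it, and each group after the first fits the slots of the preceding group.

Define the *free capacity* $V$ of the slots as the integral of $B$ minus the number of active slots, taken over the unshadowed part of $[0,D]$.

Copying loses at most $\varepsilon B$ of tiny work. There are at most $N$ distinct shadows. In each lane, at most one tiny request meets a given shadow, because it must be running at the shadow's left endpoint. Hence

$$
V\ge W-\varepsilon B-N\delta'B=W-2\varepsilon B. \tag{5}
$$

*Step 3: finding a template.* Enumerate all lists of at most $N$ slot types. Type $k$ has a length $p_k$ from the instance, a multiplicity at most $B$, and an unknown start $t_k$. For each list, enumerate the orderings, with ties, of the points $t_k$, $t_k+b$, $t_k+p_k$, $0$, and an unknown horizon $D'$.

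The ordering determines whether the slots are $b$-fair, respect the batch size, and lie in $[0,D']$. It also makes the free capacity $V$ on $[0,D']$ a linear function of the unknowns. Feasibility and this formula persist when strict inequalities are relaxed to weak ones. For each feasible ordering, solve the linear program that minimizes

$$
D'+\max\{0,W-V\}/B.
$$

By (5), the list and ordering from Step 2 give a value at most $D+2\varepsilon$.

Also enumerate $R$, which is a run of at most $B$ consecutive requests in sorted order. Match the other large requests to slots, longest to longest, and discard the choice if they do not fit. Since $N$ is bounded in terms of $\gamma$ and $\varepsilon$, the whole enumeration is polynomial.

*Step 4: completing the schedule.* The ordered points cut $[0,D']$ into at most $3N+1$ intervals. In each unshadowed interval, fill every free lane greedily with tiny requests. They cast no shadows, so fairness is preserved.

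If tiny requests remain, each free lane wastes less than $\delta'$ per interval. The remaining tiny work is therefore at most $\max\{0,W-V\}+4\varepsilon B$.

Append $R$ as one batch. Then append the medium and remaining tiny requests using LJF. For the choice from Step 2, inequality (2) bounds the makespan by

$$
(D+2\varepsilon)+\theta+4\varepsilon+\varepsilon+\delta\le D+\theta+8\varepsilon.
$$

Return the shortest schedule found, or the LJF schedule if there is none. ∎

It remains to make an optimal schedule regular in three ways. For a length $o$, let $o^+$ be the largest length in the instance with the same value of $\lfloor o/\varepsilon^2\rfloor$. Then $o\le o^+<o+\varepsilon^2$, and $o^+$ takes at most $K$ values.

*Claim 1.* Take $\theta=1+\varepsilon$. Consider the union of the shadows of requests longer than $\theta$. It has at most $H/\varepsilon$ components, since each is longer than $\varepsilon$.

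For each such request, cut its lane at the right endpoint of the component containing its shadow. The request has ended by then, and its successor cannot start earlier. Every segment now has at most one request longer than $\theta$, which we make its key. Lemma 5 with $b=1$ gives makespan at most $T^\star+1+9\varepsilon$.

*Claim 2.* By Lemma 1, assume all starts are at most $\sigma=T^\star-o_1+1$. Take $\theta=\sigma/2$.

Lengthen from $o$ to $o^+$ every request that is longer than $\theta$ and ends after $\sigma$. Such a request is last in its lane, and its shadow gains only times later than $\sigma$. Fairness is preserved.

The other requests longer than $\theta$ run within $[0,\sigma]$, so each lane has at most one. Make it the key, and use whole lanes as segments. Lemma 5 with $b=1$ gives makespan at most $T^\star+\sigma/2+9\varepsilon$.

*Claim 3.* Take $\theta=\varepsilon$. Multiply all start times by $1+\varepsilon$, and lengthen each $o>\varepsilon$ to $o^+\le(1+\varepsilon)o$. This schedule is $(1+\varepsilon)$-fair. It is regular, with whole lanes as segments and no keys.

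Lemma 5 with $b=1+\varepsilon$ gives makespan at most $(1+\varepsilon)T^\star+9\varepsilon$. In the original units, rounding the starts down gives the stated integer budget.

Since $T^\star>1$, running the argument with $\varepsilon/10$ proves all three claims. ∎

## 5 The Optimal Competitive Ratio as a Function of $\gamma$

**Theorem 5.** *Assume $\mathrm P\ne\mathrm{NP}$. For every rational $\gamma\in(0,1)$,*

$$
\frac{\min\{\gamma,1-\gamma\}}{18000}\le1-\mathrm{CR}^\star(\gamma)\le\min\{\gamma,1-\gamma\}.
$$

*Moreover, $\mathrm{CR}^\star(\gamma)\ge\frac{1+\gamma}{1+2\gamma}$ for $\gamma<1/2$. For $\gamma\le7/22$,*

$$
\frac{\gamma}{7+8\gamma}\le1-\mathrm{CR}^\star(\gamma)\le\frac{\gamma}{1+2\gamma}.
$$

*Proof of Theorem 5.* The lower bounds on the loss are Theorems 1 and 2.

Theorem 3 gives $\mathrm{CR}^\star(\gamma)\ge\gamma$. Since $\alpha\le\gamma T^\star$, claim 1 of Theorem 4 gives $\mathrm{CR}^\star(\gamma)\ge1/(1+\gamma)\ge1-\gamma$.

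For $\gamma<1/2$, use the better schedule from claims 1 and 2 of Theorem 4. We have

$$
\min\Big\{\alpha,\ \frac{T^\star-o_1+\alpha}{2}\Big\}\le\frac{\alpha}{o_1+\alpha}\,T^\star.
$$

Indeed, all three expressions equal $\alpha$ at $T^\star=o_1+\alpha$, and the slope on the right lies between $0$ and $1/2$. The makespan is thus at most $\big(\frac{1+2\gamma}{1+\gamma}+\varepsilon\big)T^\star$ for every fixed $\varepsilon>0$. ∎

**Remark 1 (Scope).** Theorem 5 determines the order of the loss, but not its exact value. We have not optimized the constant $18000$. The reductions need $B$ to grow, and the exponent of the running time in Theorem 4 depends on $\gamma$ and $\varepsilon$. For $1/2\le\gamma<3/4$, the ratio $3/4$ stated by Yao and Zhou exceeds our guarantees. We do not use that statement, and the examples of Section 2.1 do not contradict it.

## 6 Conclusion

Besides restricting the feasible schedules, an exact fairness budget limits how closely an efficient algorithm can approach the best of them. Unless $\mathrm P=\mathrm{NP}$, this worst-case loss is positive at every rational $\gamma\in(0,1)$ when the batch size is unrestricted. It vanishes linearly at both ends of the range. The V shape in (1) is therefore intrinsic to the problem, up to constant factors. For fixed $\gamma$, any positive relative tolerance in the budget makes the loss arbitrarily small.

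**Discussion: the slope at small budgets.** Theorem 5 places all limit points of $(1-\mathrm{CR}^\star(\gamma))/\gamma$, as $\gamma\to0$, between $1/7$ and $1$. The lower bound corresponds to one displaced item of length about $\alpha/7$. The upper bound pays for one extra batch of length about $\alpha$. Closing this gap remains open.
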